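# Rate-Optimal Conditional Critical Values for the Subvector Anderson–Rubin Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homoskedastic linear instrumental variables model, the subvector Anderson–Rubin ($AR$) statistic is the smallest eigenvalue of a noncentral Wishart matrix. Hoekstra and Windmeijer (2026) (HW) let its critical value depend on the second-smallest eigenvalue. They argue numerically that this controls size at three nominal levels and up to twenty degrees of freedom. We construct a function of all the other eigenvalues that solves the equation for a similar test exactly once they exceed a fixed threshold. For every level and all dimensions, we prove that the resulting test has correct size. Its null rejection probability falls short of the nominal level by at most $\exp\{-\kappa/2+O(\sqrt\kappa)\}$, where $\kappa$ is the smallest eigenvalue of the nuisance concentration matrix. Its power is within $O(\kappa^{-4})$ of the envelope of all valid eigenvalue-based tests. For the HW test, both gaps can be of order $\kappa^{-1}$. Within this class no test improves on the exponent 4, and no test that accepts when the statistic is near zero improves on the constant $1/2$. Exponentially accurate size control also holds in finite samples with an estimated covariance matrix.

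**JEL Classification:** C12, C26.

**Keywords:** Weak Instruments, Subvector Inference, Similar Tests, Power Envelope, Noncentral Wishart Distribution.

## 1 Introduction

With chi-square critical values, the subvector Anderson and Rubin (1949) test is valid under homoskedasticity whatever the strength of the instruments (Guggenberger, Kleibergen, Mavroeidis and Chen, 2012), but it is conservative. Guggenberger, Kleibergen and Mavroeidis (2019) (GKM) reduce the conservativeness. The statistic is the smallest eigenvalue of a matrix, and they let the critical value depend on the largest one.

HW evaluate the GKM function at the second-smallest eigenvalue instead. Their Theorem 1 states that size is controlled for the levels and degrees of freedom that GKM tabulate, and its proof rests on numerical calculation and simulation. They deduce that their test is the best that conditions on one eigenvalue, and leave the use of several eigenvalues open.

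We replace their one-sided size statement by a proved two-sided bound, and their comparison among single eigenvalues by a comparison with all valid tests based on the eigenvalues. Under the null, the nuisance parameters have a sufficient statistic $A$, which is not observed. A change of variables shows that the conditioning eigenvalues are those of a rank-one update $A+zz'$. The requirement that the test reject with probability $\alpha$ given $A$ is then a nonlinear integral equation, which we solve exactly for all $A$ above a threshold.

Below the threshold, the solution can be joined to any of a wide class of existing critical values, without loss of validity or power. The resulting test is similar up to an exponentially small error, and approaches the power envelope at the fastest possible rate.

Several ingredients have a history. Conditioning on a sufficient statistic for instrument strength is due to Moreira (2003). Londschien (2025) uses all eigenvalues of that statistic for full-vector inference, where it is observed, and equation (3) below is equivalent to his characteristic equation. Kleibergen (2021) works with bounds on unobserved conditioning statistics for subvector inference. The first-order term of our function is a correction of the kind introduced by Lawley (1959). Expanding a critical value so as to remove a nuisance parameter goes back to Welch (1947). Van Garderen and van Giersbergen (2020) construct a nearly similar test numerically for another singular hypothesis, that of no mediation. To our knowledge, the exact solution and the two optimal rates are new.

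Section 2 gives the model, the critical values and the results on size and power. Section 3 treats an estimated covariance matrix, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Finite Sample Analysis

The model is that of GKM and HW,
$$y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W. \tag{1}$$
Here $Z$ is a fixed $n\times k$ matrix of rank $k$, and the rows of $(\varepsilon,V_X,V_W)$ are i.i.d. normal with mean zero. Write $m=m_W\ge1$ for the number of columns of $W$, and let $p=m+1$ and $d=k-m\ge1$. We test $H_0:\beta=\beta_0$.

Let $y_0=y-X\beta_0$. In this section the reduced-form covariance matrix $\Omega$ of $(y_0,W)$ is known and positive definite. Let $\hat\kappa_1\ge\dots\ge\hat\kappa_p$ be the eigenvalues of $(y_0,W)'P_Z(y_0,W)\Omega^{-1}$, where $P_Z$ projects on the columns of $Z$. The subvector $AR$ statistic is $\hat\kappa_p$.

GKM show that these are the eigenvalues of $\Xi'\Xi$, where the $k\times p$ matrix $\Xi$ has independent normal entries of unit variance. Their law depends only on the eigenvalues $\kappa_1\ge\dots\ge\kappa_p$ of the noncentrality matrix, and $\kappa_p=0$ under $H_0$. We may therefore take
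$$\Xi=(\xi,\Xi_W),\qquad \mathbb E\xi=\sqrt{\kappa_p}\,e_k,\qquad \mathbb E\Xi_W=\binom{\Theta}{0},\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_m),\quad\theta_j=\sqrt{\kappa_j}.$$
The top $m\times m$ block of $\Xi_W$ is written $\Theta+G$.

Fix $\alpha\in(0,1)$. Let $f$ be the $\chi^2_d$ density and $q$ its $1-\alpha$ quantile. A *test* is a measurable function of $(\hat\kappa_1,\dots,\hat\kappa_p)$ with values in $[0,1]$. It is *valid* if its null rejection probability (NRP) is at most $\alpha$ for all $\kappa_1,\dots,\kappa_m$. Constants and $O(\cdot)$ terms never depend on $\kappa_1,\dots,\kappa_m$.

### 2.1 Conditioning on a Single Eigenvalue

Let $c_{1-\alpha}(t,d)$ be the $1-\alpha$ quantile of the density proportional to $f(x)(t-x)^{1/2}$ on $[0,t]$. The GKM and HW tests are, respectively,
$$\phi_{c_1}=\mathbf 1[\hat\kappa_p>c_{1-\alpha}(\hat\kappa_1,d)],\qquad \phi_{c_{p-1}}=\mathbf 1[\hat\kappa_p>c_{1-\alpha}(\hat\kappa_{p-1},d)].$$
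GKM tabulate the quantiles, rounded upwards, for $\alpha\in\{0.10,0.05,0.01\}$ and $d\le20$. The size statements in both papers concern these cases. Unless we say otherwise, we use the unrounded quantiles, for which
$$c_{1-\alpha}(t,d)=q\{1-t^{-1}-\tfrac12(q+d)t^{-2}\}+O(t^{-3}); \tag{2}$$
see the end of Appendix A.2.

### 2.2 Conditioning on All Eigenvalues

For a symmetric $m\times m$ matrix $A$, let $\mu(A)$ be its smallest eigenvalue, and put $\mathcal C_L=\{A:\mu(A)>L\}$. Let $\hat K=\operatorname{diag}(\hat\kappa_1,\dots,\hat\kappa_m)$. We regard a critical value function $c$ as an orthogonally invariant function of a matrix, and write $\phi_c=\mathbf 1[\hat\kappa_p>c(\hat K)]$.

Define
$$A=\Xi_W'\Xi_W,\qquad \zeta=A^{-1/2}\Xi_W'\xi,\qquad S=|\xi|^2-|\zeta|^2 .$$
Under $H_0$ and given $\Xi_W$, the variables $\zeta\sim\mathcal N(0,I_m)$ and $S\sim\chi^2_d$ are independent. A Schur complement gives
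$$\det(tI-\Xi'\Xi)=\det(tI-A)\,\{t-S-t\,\zeta'(tI-A)^{-1}\zeta\}. \tag{3}$$
So $x=\hat\kappa_p$ is almost surely the unique solution in $(0,\mu(A))$ of
$$S=x\{1+\zeta'(A-xI)^{-1}\zeta\}. \tag{4}$$

**Proposition 1.** *Let $x=\hat\kappa_p$ and $z=(I-xA^{-1})^{-1/2}\zeta$. Then $\hat\kappa_1,\dots,\hat\kappa_m$ are the eigenvalues of $B=A+zz'$, and $x+|z|^2=|\xi|^2$. Under $H_0$ and given $\Xi_W$, the pair $(x,z)$ has density $f(x)\varphi(z)J(x,A^{-1},z)$ on $(0,\mu(A))\times\mathbb R^m$. Here $\varphi$ is the $\mathcal N(0,I_m)$ density and*
$$J(x,P,z)=(1+z'Pz)^{d/2-1}\det(I-xP)^{1/2}\,\{1+z'P(I-xP)^{-1}z\}.$$

*Proof.* See Appendix A.1. ∎

Let $r_c(A)$ be the NRP of $\phi_c$ given $A$. Provided $c(A+zz')<\mu(A)$ for all $z$, the equation $r_c(A)=\alpha$ reads
$$\int\varphi(z)\int_0^{c(A+zz')}f(x)J(x,A^{-1},z)\,dx\,dz=1-\alpha. \tag{5}$$

**Proposition 2.** *There are $L_0\ge6q$ and a continuous, orthogonally invariant function $c^*:\mathcal C_{L_0}\to[q/2,3q/2]$ such that*
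$$r_{c^*}(A)=\alpha\qquad\text{for every }A\in\mathcal C_{L_0}.$$
*Moreover,*
$$c^*(B)=q\{1-\operatorname{tr}B^{-1}+(\operatorname{tr}B^{-1})^2-\tfrac12(q+d)\operatorname{tr}B^{-2}\}+O(\mu(B)^{-3}). \tag{6}$$

*Proof.* Appendix A.2 obtains $c^*$ as the limit of a geometrically convergent iteration. ∎

### 2.3 Size Control

The function $c^*$ has to be continued to small $\hat\kappa_m$. Call a critical value function $c_0$ a *starting function* if

- **(C1)** $\sup_{\kappa_m\le K}NRP(\phi_{c_0})<\alpha$ for every finite $K$;
- **(C2)** for some $L_1$, $c_0(\hat K)\ge c^*(\hat K)+\hat\kappa_m^{-3}$ whenever $\hat\kappa_m>L_1$.

We take $L_1\ge L_0$ and $L_1^{-3}\le q/2$. On $\{|z|\le1,\ q/2\le x\le2q\}$ the density in Proposition 1 is bounded away from zero, uniformly over $\mathcal C_{L_0}$. So under (C2), for each $L_2>L_1$ there is $\delta>0$ such that
$$\mathbb P\big(c^*(\hat K)<\hat\kappa_p\le c_0(\hat K),\ \hat\kappa_m\le L_2+1\mid A\big)\ge\delta\qquad\text{if }L_1<\mu(A)\le L_2. \tag{7}$$

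If $r_{c_0}\le\alpha$ everywhere, then (C2) implies (C1). Indeed, $\mathbb P(\mu(A)>L_1)\ge\mathbb P(G+G'>2\sqrt{L_1}I)>0$ for all $\kappa$. For large $L_2$, the event $L_1<\mu(A)\le L_2$ therefore has probability bounded away from zero on $\kappa_m\le K$. On that event $r_{c_0}(A)\le\alpha-\delta$, by (7).

The following are starting functions.

(a) *The chi-square value $c_0=q$.* Equation (4) gives $\hat\kappa_p\le S$, so $r_{c_0}\le\alpha$. Equation (6) gives (C2).

(b) *The plug-in value $\bar c(\hat K)$*, where $\bar c(A)$ is the null $1-\alpha$ quantile of $\hat\kappa_p$ given $A$. It can be simulated from (4), and it adapts to weak identification. By (4), $\bar c$ is nondecreasing in each eigenvalue. As $B\ge A$, we get $r_{\bar c}\le\alpha$. Appendix A.2 shows that $\bar c(B)-c^*(B)=q\operatorname{tr}B^{-2}+O(\mu(B)^{-3})$, which gives (C2).

For $m\ge3$, this function lies below the GKM value everywhere. We have $\bar c(\hat K)\le\bar c(\hat\kappa_1I)$, a quantile of a density proportional to $f(x)(\hat\kappa_1-x)^{m/2-1}(\hat\kappa_1-x+e)$ for some $e>0$. The ratio of that density to the GKM density is decreasing in $x$.

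(c) *The HW value $c_{1-\alpha'}(\hat\kappa_{p-1},d)$*, tabulated or unrounded, at any nominal level $\alpha'$ at which its actual size is below $\alpha$. Then (C1) is immediate. As $\kappa_m\to\infty$, $\hat\kappa_p$ converges in law to $\chi^2_d$. The limit of the critical value must therefore exceed $q$, which gives (C2).

Given a starting function and a threshold $L$, our test is $\phi^*=\phi_c$, with
$$c(\hat K)=\begin{cases}c_0(\hat K),&\hat\kappa_m\le L,\\ c^*(\hat K),&\hat\kappa_m>L.\end{cases}$$

**Theorem 1.** *Let $m\ge1$, $d\ge1$ and $\alpha\in(0,1)$ be arbitrary.*

*(i) For every starting function and all sufficiently large $L$, the test $\phi^*$ rejects whenever $\phi_{c_0}$ does and has strictly higher power. For all $\kappa_1\ge\dots\ge\kappa_m\ge0$,*
$$\alpha-\alpha\exp\Big\{-\tfrac12\big(\sqrt{\kappa_m}-\sqrt L-2\sqrt m\big)_+^2\Big\}\ \le\ NRP(\phi^*)\ \le\ \alpha. \tag{8}$$

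*(ii) Let $\phi$ be a test that vanishes when $\hat\kappa_p\le\underline c(\hat\kappa_{p-1})$, for some positive continuous function $\underline c$ on $(0,\infty)$. Then $e^{\kappa_m/2}|NRP(\phi)-\alpha|$ is unbounded.*

*Proof.* Part (ii) is proved in Appendix A.3. For (i), take $L\ge L_1+2$. The power statement follows from (C2).

We have $\sqrt{\mu(A)}\ge\theta_m-\|G\|$ and $\mathbb E\|G\|\le2\sqrt m$. Gaussian concentration gives, for every $t>0$,
$$\mathbb P(\mu(A)\le t)\le\exp\{-\tfrac12(\theta_m-\sqrt t-2\sqrt m)_+^2\}. \tag{9}$$
Since $\hat\kappa_m\ge\mu(A)$, Proposition 2 gives $r_c(A)=\alpha$ on $\mathcal C_L$. This proves the lower bound in (8).

For the upper bound, let $\pi_1=\mathbb P(\mu(A)\le L_1)$ and $\pi_2=\mathbb P(\mu(A)\le L_1+1)$. On $\mathcal C_{L_1}$ we have $c\ge c^*$, so $r_c\le\alpha$ there. By (7) with $L_2=L_1+1$,
$$NRP(\phi^*)-\alpha\le\pi_1-\delta(\pi_2-\pi_1),$$
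where $\delta$ does not depend on $L$.

The map $\Xi_W\mapsto\sqrt{\mu(A)}$ is 1-Lipschitz. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric inequality gives
$$\pi_2\ge\Phi\big(\Phi^{-1}(\pi_1)+\sqrt{L_1+1}-\sqrt{L_1}\big).$$
By (9), $\pi_1\to0$ as $\kappa_m\to\infty$, and hence $\pi_1/\pi_2\to0$. So there is a $K$, not depending on $L$, such that $NRP(\phi^*)\le\alpha$ whenever $\kappa_m>K$.

For $\kappa_m\le K$, use $NRP(\phi^*)\le NRP(\phi_{c_0})+\mathbb P(\hat\kappa_m>L)$. Since $\sqrt{\hat\kappa_m}\le\sqrt K+\|\Xi-\mathbb E\Xi\|$, the last term tends to zero uniformly as $L\to\infty$. By (C1), the sum is at most $\alpha$ for large $L$. ∎

The condition in (ii) holds for the chi-square, GKM and HW tests, and for $\phi^*$ started from (a), (b) or (c).

Some allowance for the actual size is unavoidable in (c). For $m=1$, (2) and (6) imply that the unrounded quantile has NRP $\alpha+qf(q)\kappa_1^{-2}+o(\kappa_1^{-2})$; see the end of Appendix A.4. By HW's Proposition 1, the excess carries over to $\phi_{c_{p-1}}$ as $\kappa_{p-2}\to\infty$. This says nothing against the rounded tables.

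### 2.4 Power Bound Comparison

GKM and HW compare their tests numerically with power bounds for tests based on the eigenvalues, using the method of Elliott, Müller and Watson (2015). We determine how closely one test can approach the envelope.

Fix $\tau>0$ and consider the alternatives $\kappa=(\kappa_1,\dots,\kappa_m,\tau)$. The shortfall of a test $\phi$ is
$$\mathcal R(\phi,\kappa)=\sup_{\psi\text{ valid}}\mathbb E_\kappa\psi-\mathbb E_\kappa\phi .$$
The competitor $\psi$ may be chosen with knowledge of $\kappa$.

**Theorem 2.** *Let $\phi^*$ be as in Theorem 1(i).*

*(i) $\mathcal R(\phi^*,\kappa)\le C\kappa_m^{-4}$ for all $\kappa_1\ge\dots\ge\kappa_m\ge\tau$.*

*(ii) Every valid test $\psi$ has $\limsup_{\kappa_m\to\infty}\kappa_m^4\,\mathcal R(\psi,\kappa)>0$.*

*(iii) With $f_\tau$ the noncentral $\chi^2_d(\tau)$ density,*
$$\mathbb E_\kappa\phi^*-\mathbb E_\kappa\phi_{c_{p-1}}=qf_\tau(q)\sum_{j=1}^{m-1}\kappa_j^{-1}+O(\kappa_m^{-3/2}).$$
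*This expansion also holds for $\tau=0$.*

*Proof.* See Appendix A.4. ∎

The test $\phi^*$ does not depend on $\tau$, although $C$ may. For $m\ge2$ and $\kappa_j$ of comparable size, (iii) shows that the HW test misses both the nominal level and the envelope by order $\kappa_m^{-1}$.

## 3 Feasible $AR$ Test

GKM and HW justify the use of an estimated $\Omega$ asymptotically. Our approach gives a finite sample result.

Let $\nu=n-k\ge p$, $M_Z=I-P_Z$ and $\hat\Omega=(y_0,W)'M_Z(y_0,W)/\nu$. Let $\hat\kappa_{1n}\ge\dots\ge\hat\kappa_{pn}$ be the eigenvalues computed with $\hat\Omega$, and put $t_j=(1+\hat\kappa_{jn}/\nu)^{-1}$. Let $b_\alpha$ be the $\alpha$ quantile of the $\mathrm{Beta}(\nu/2,d/2)$ distribution. Rejecting when $t_p<b_\alpha$ amounts to comparing $\hat\kappa_{pn}/d$ with an $F_{d,\nu}$ critical value, a bound of the type studied by Schott (1984).

**Theorem 3.** *There are $r>0$ and a symmetric power series, convergent on $[0,r]^m$,*
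$$c_n(t_1,\dots,t_m)=b_\alpha+\frac{1-b_\alpha}{\nu-1}\sum_{j=1}^mt_j+O(t_m^2),$$
*both depending only on $(n,k,m,\alpha)$, with the following property. The test that rejects if $t_p<b_\alpha$, or if $t_m<r$ and $t_p<c_n(t_1,\dots,t_m)$, satisfies*
$$\alpha-Ce^{-\kappa_m/C}\le NRP\le\alpha$$
*in model (1), for all positive definite $\Omega$ and all values of the nuisance parameters.*

*The upper bound needs neither normality nor a linear first stage. It holds if $\varepsilon$ is almost surely nonzero and spherically distributed and, for some vector $h$, $\tilde W=W-\varepsilon h'$ has a density and is independent of $\varepsilon$.*

*Proof.* See Appendix A.5. ∎

## 4 Concluding Remarks

Using all eigenvalues makes the subvector $AR$ test similar up to an exponentially small error, with validity at every identification strength. It also brings power within $O(\kappa_m^{-4})$ of the envelope. Both rates are optimal in the senses of Theorems 1(ii) and 2(ii).

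We have not evaluated the thresholds $L$ and $r$ numerically. Below the threshold, $\phi^*$ coincides with its starting test, so we claim no optimality under very weak identification. Our proofs neither use nor settle the comparison of finite with infinite $\kappa_1,\dots,\kappa_{p-2}$ in HW's Theorem 1.

## Appendix

### A.1 Proof of Proposition 1

Take $A=\operatorname{diag}(\mu_j)$, so that $\zeta_j^2=z_j^2(1-x/\mu_j)$. By (4), $S=x(1+z'A^{-1}z)$, and so $S+|\zeta|^2=x+|z|^2$. Also
$$t-S-t\sum_j\frac{\zeta_j^2}{t-\mu_j}=(t-x)\Big(1-\sum_j\frac{z_j^2}{t-\mu_j}\Big).$$
Hence (3) equals $(t-x)\det(tI-A-zz')$.

Up to null sets, $(x,z)\mapsto(S,\zeta)$ is a bijection. The step $(x,z)\mapsto(x,\zeta)$ has Jacobian $\det(I-xA^{-1})^{1/2}$. By (4), the step $(x,\zeta)\mapsto(S,\zeta)$ has Jacobian
$$1+\zeta'A(A-xI)^{-2}\zeta=1+z'(A-xI)^{-1}z.$$
Finally, $f(S)\varphi(\zeta)=f(x)\varphi(z)(1+z'A^{-1}z)^{d/2-1}$. ∎

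### A.2 Proof of Proposition 2

Let $\mathbb E_z$ denote expectation over $z\sim\mathcal N(0,I_m)$. For large $A$, the linear part of (5) is close to a multiple of the smoothing operator $Th(A)=\mathbb E_zh(A+zz')$. Its inverse is unbounded. The key point is that every other term in (5) smooths at least as much as $T$.

**Step 1: a function space.** Identify the symmetric matrices with $\mathbb R^N$, $N=m(m+1)/2$, using the trace inner product. Put $e_\Lambda(A)=e^{i\operatorname{tr}\Lambda A}$. Let $|u|_j$ be the largest supremum norm of the derivatives of $u$ of order at most $j$.

Fix a smooth, compactly supported $\varsigma$ whose translates by $\mathbb Z^N$ sum to one. For bounded continuous $h$, let $h_\Lambda$ have Fourier transform $\varsigma(\cdot-\Lambda)\hat h$. Set $\|h\|=C_0\sum_{\Lambda\in\mathbb Z^N}|h_\Lambda|_0$. The functions of finite norm form the Banach space $\mathcal A$ of Sjöstrand (1994).

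Bernstein's inequality for band-limited functions gives
$$h=\sum_{\Lambda\in\mathbb Z^N} e_\Lambda u_\Lambda,\qquad \sum_\Lambda|u_\Lambda|_j\le C_j\|h\|\quad\text{for every }j. \tag{A.1}$$
Integration by parts gives
$$\|e_\Lambda u\|\le C|u|_{2N},\qquad\Lambda\in\mathbb Z^N. \tag{A.2}$$
By (A.1) and (A.2), we can choose $C_0\ge1$ so that $\|h_1h_2\|\le\|h_1\|\|h_2\|$. Also $|h|_0\le\|h\|$.

For a smooth function $H(A,z)$, let $[H]_j$ be the largest value of $\sup_{A,z}e^{-|z|^2/8}|\partial H|$ over derivatives $\partial$ of order at most $j$. Define
$$T_Hh(A)=\mathbb E_z[H(A,z)h(A+zz')].$$
Let $D=\det(I-2\nabla)$, where the matrix gradient satisfies $\nabla e_\Lambda=i\Lambda e_\Lambda$. The convolution $T$ has multiplier $\det(I-2i\Lambda)^{-1/2}$. Hence $DT^2h=h$ for bounded $h$, in the sense of distributions.

**Lemma A.1.** *If all $[H]_j$ are finite and $h\in\mathcal A$, then $\|DTT_Hh\|\le C[H]_{2N+3m}\|h\|$ and $T(DTT_Hh)=T_Hh$.*

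*Proof.* Let $\Lambda$ have eigenvalues $\lambda_l$, and put $\omega=|\det(I-2i\Lambda)|=\prod_l(1+4\lambda_l^2)^{1/2}$. We have $T_H(e_\Lambda u)=e_\Lambda v$, where
$$v(A)=\int e^{iz'\Lambda z}H(A,z)u(A+zz')\varphi(z)\,dz .$$
Rotate $z$ to diagonalize $\Lambda$. In each coordinate with $|\lambda_l|\ge1$, integrate by parts once, using the Fresnel bound $|\int_0^te^{i\lambda s^2}ds|\le C|\lambda|^{-1/2}$. The same can be done after differentiating in $A$. This gives
$$|v|_j\le C_j\,\omega^{-1/2}[H]_{j+m}|u|_{j+m}.$$
A second application, with $H=1$, gives $TT_H(e_\Lambda u)=e_\Lambda\tilde v$ with $|\tilde v|_j\le C_j\omega^{-1}[H]_{j+2m}|u|_{j+2m}$. Now
$$D(e_\Lambda\tilde v)=e_\Lambda\det(I-2i\Lambda)\,\det\{I-2(I-2i\Lambda)^{-1}\nabla\}\tilde v,$$
and the entries of $(I-2i\Lambda)^{-1}$ are bounded by one. So $D$ costs one factor $\omega$ and $m$ derivatives. By (A.2),
$$\|DTT_H(e_\Lambda u)\|\le C[H]_{2N+3m}|u|_{2N+3m},$$
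uniformly in $\Lambda$. Summing by (A.1) proves the bound. The identity holds for each term, because $T$ commutes with $D$, and therefore for the sum. ∎

**Step 2: the fixed point.** Convolve the indicator of $\mathcal C_{0.8}$ with a radial mollifier of radius $0.1$. The result $\chi$ is invariant, has bounded derivatives, equals one on $\mathcal C_1$ and vanishes outside $\mathcal C_{0.6}$. For $L\ge6q$, let $P_L(A)=\chi(A/L)A^{-1}$. Then $0\le P_L\le(2/L)I$ and $|P_L|_j\le C_j/L$.

For complex $|t|\le q/2$, expand
$$\frac1{f(q)}\Big\{\int_0^{q+t}f(x)J(x,P_L(A),z)\,dx-(1-\alpha)\Big\}=t+\sum_{l\ge0}H_l(A,z)t^l .$$
On this range $|x|P_L\le I/2$. The derivatives of $J$ in $(P,z)$ grow at most polynomially in $z$, and $J(x,0,z)=1$. Hence $[J(x,P_L,z)-1]_j\le C_j/L$, uniformly in $x$. With Cauchy's estimates, we obtain
$$[H_0]_j+[H_1]_j\le C_j/L,\qquad [H_l]_j\le C_j(2/q)^l.$$

Define
$$\Psi_L(h)=-\sum_{l\ge0}DTT_{H_l}(h^l).$$
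By Lemma A.1, $\|\Psi_L(0)\|\le C/L$. For any fixed $M$, $\Psi_L$ has Lipschitz constant $O(1/L)$ on the ball $\|h\|\le M/L$. Take $M$ large and then $L\ge L_0$ large. The iterates of $\Psi_L$ started at zero converge to a fixed point $h_L$ with $|h_L|_0\le q/2$. Each iterate is real and orthogonally invariant, and so is $h_L$.

Applying $T$ to the fixed point equation gives $Th_L+\sum_lT_{H_l}(h_L^l)=0$. On $\mathcal C_L$ this is (5) for $c=q+h_L$, and $c\le3q/2<\mu(A)$ there. Set $c^*=q+h_{L_0}$.

We record two further facts. First, each $\mathcal C_{L'}$ is open and stable under $A\mapsto A+zz'$. So $\Psi_L(h)$ on $\mathcal C_{L'}$ depends only on the values of $h$ and $P_L$ on $\mathcal C_{L'}$. In particular, $c^*=q+h_L$ on $\mathcal C_L$ for every $L\ge L_0$.

Second, suppose that $\|w\|=O(L^{-2})$. For large $L$, $\Psi_L+w$ is a contraction of the same ball, and its fixed point $h_{L,w}$ satisfies
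$$\|h_{L,w}-h_L-w\|=O(\|w\|/L). \tag{A.3}$$

**Step 3: the expansion.** Write $s_j=\operatorname{tr}P^j$. For bounded $x$ and small $P\ge0$,
$$\mathbb E_zJ=1+\frac{d-x}2s_1+\frac{x^2-2dx+d(d-2)}8s_1^2+\frac{d(d-2)+4x-x^2}4s_2+O(s_1^3).$$
We use the identities
$$\int_0^q(d-x)f\,dx=2qf(q),\qquad\int_0^q\{(d+2)x-x^2\}f\,dx=2q^2f(q),\qquad \frac{f'(q)}{f(q)}=\frac{d-2-q}{2q}. \tag{A.4}$$

Consider a trial function $c(B)=q+\pi(B^{-1})$, with $\pi(P)=-qs_1+\pi_2(P)$ and $\pi_2$ homogeneous quadratic. If $P=A^{-1}$, then $B^{-1}=P-Pzz'P/(1+z'Pz)$. The left side of (5) minus the right side is therefore $f(q)\varrho(P)$, where $\varrho$ is smooth for small $P\ge0$. By (A.4),
$$\varrho(P)=\pi_2(P)+qs_2-qs_1^2+\tfrac12q(q+d-2)s_2+O(s_1^3). \tag{A.5}$$
The term $qs_2$ comes from $\mathbb E_z\operatorname{tr}B^{-1}=s_1-s_2+O(s_1^3)$. Choose $\pi_2=qs_1^2-\frac12q(q+d)s_2$. Then $\varrho(A^{-1})$ and each of its derivatives in $A$ are $O(L^{-3})$ on $\mathcal C_L$.

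The function $\tilde h=\pi(P_L)$ lies in the ball of Step 2 if $M$ was taken large enough. On $\mathcal C_L$ it satisfies $\tilde h-\Psi_L(\tilde h)=DT[\varrho(A^{-1})]$. Let $w=\chi(A/2L)\,DT[\varrho(A^{-1})]$, so that $\|w\|=O(L^{-3})$ by (A.2). Iterating $\Psi_L+w$ from $\tilde h$ does not change its values on $\mathcal C_{2L}$. Thus $h_{L,w}=\tilde h$ there, and (A.3) with $L=\mu(B)/3$ gives (6). ∎

The quantile $\bar c(A)$ solves (5) with $c(A)$ in place of $c(A+zz')$. This removes the term $qs_2$ from (A.5). The equation is then scalar, with derivative in $c$ close to $f(q)$, which gives the expansion used in example (b).

For (2), write $(1-x/t)^{1/2}=e^{-x/2t}\{1-x^2/4t^2+O(x^3/t^3)\}$. The first factor moves the quantile to $q/(1+t^{-1})$. By (A.4), the second lowers it by $q(q+d+2)/2t^2+O(t^{-3})$.

### A.3 Proof of Theorem 1(ii)

Suppose that $|NRP(\phi)-\alpha|\le Ce^{-\kappa_m/2}$. Let $\xi_*$ and $w$ be the last $d+1$ entries of $\xi$ and of the last column of $\Xi_W$. Then $w\sim\mathcal N(\theta_me_1,I_{d+1})$.

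Set $\kappa_1=\dots=\kappa_{m-1}=t$ and $u_t(w)=\mathbb E[\phi\mid w]-\alpha$. This function is radial and does not depend on $\theta_m$. Let $u$ be a weak-$*$ limit in $L^\infty$ along a sequence $t\to\infty$. For $m=1$, no limit is needed. Define the entire function $F$ by
$$F(\theta^2)=(2\pi)^{-(d+1)/2}\int u(w)\,e^{\theta w_1-|w|^2/2}\,dw .$$
By assumption, $|F|\le C$ on the positive axis. As $|u|\le1$, we also have $|F(re^{i\vartheta})|\le\exp\{\frac12r\cos^2(\vartheta/2)\}$.

We argue as in the proof of Hardy's (1933) theorem. For $0<\vartheta<\pi$, let $\epsilon=\frac14\cot(\vartheta/2)$. The function $F(s)e^{i\epsilon s}$ is of exponential type, and is bounded by $\max(C,1)$ on the rays $\arg s=0$ and $\arg s=\vartheta$. By the Phragmén–Lindelöf principle, the bound holds between the rays. Letting $\vartheta\to\pi$ shows that $F$ is bounded in the upper half-plane, and by symmetry everywhere.

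So $F$ is constant. By the Riemann–Lebesgue lemma, $F(s)\to0$ as $s\to-\infty$, so $F=0$. As $u$ is radial, uniqueness of Fourier transforms gives $u=0$ almost everywhere.

Now take $\theta_m=0$. As $t\to\infty$, $(\hat\kappa_{p-1},\hat\kappa_p)$ converges in probability to the eigenvalues $(l_1,l_2)$ of $(\xi_*,w)'(\xi_*,w)$ (HW, proof of Proposition 1). Here $l_2\le|w|^2$ and $|\xi_*|^2\le l_1\le|\xi_*|^2+|w|^2$. Since $u=0$, for every $\eta>0$,
$$\alpha=\lim_t\mathbb E\big[\phi\,\big|\,|w|<\eta\big]\le\mathbb P\big(\underline c(l_1)\le\eta^2\,\big|\,|w|<\eta\big).$$
The right side tends to zero with $\eta$, a contradiction. ∎

### A.4 Proof of Theorem 2

**Step 1: notation.** We may assume that $\sigma=\theta_m$ is large. Let $s=\sum_{j\le m}\kappa_j^{-1}$. Append the row $z'$ to $\Xi_W$ to form $Y$, so that $B=Y'Y$. The first $m$ rows $y_i'$ of $Y$ form $Y_1=\Theta+G$, the other rows form $Y_2$, and $g'$ denotes row $k$.

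Let $Q$ be the law under which $\Xi_W$, $z\sim\mathcal N(0,I_m)$ and $x\sim\chi^2_d$ are independent. In this subsection, $\mathbb E$ without a subscript refers to $Q$. A variable is $O_*(\sigma^{-j})$ if it is bounded by $\sigma^{-j}V(Y)e^{C\sqrt x}$, where each moment of $V$ is bounded uniformly in $\kappa_1,\dots,\kappa_m$.

Let $\mathcal E=\{\|Y-\mathbb EY\|_F^2+x\le\sigma^2/16\}$. On $\mathcal E$ we have $\mu(A)\ge9\sigma^2/16\ge9x$. Since $x+|z|^2=|\xi|^2$, the complement of $\mathcal E$ has exponentially small probability under all the laws used below. Its indicator is $O_*(\sigma^{-j})$ for every $j$.

Write $J$ for $J(x,A^{-1},z)\mathbf 1_{\mathcal E}$, so that $J=1+O_*(\sigma^{-2})$. Write $R=B^{-1/2}$ and $c^*=c^*(B)$, with the convention that $R=0$ and $c^*=q$ if $\mu(B)\le\sigma^2/2$. The ratio $\ell=f_\tau/f$ is a power series with positive coefficients, and each of its derivatives is $O(e^{C\sqrt x})$.

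**Step 2: two likelihood ratios.** On $\mathcal E$, the null law at $(\kappa_1,\dots,\kappa_m)$ has density $J$ with respect to $Q$.

Under the alternative and given $\Xi_W$, we have $\zeta\sim\mathcal N(a,I)$ and $S\sim\chi^2_d(\tau-|a|^2)$, independently, where $a=\sqrt\tau A^{-1/2}g$. This multiplies the density by $e^{a'\zeta}\ell\big((1-g'A^{-1}g)S\big)$. Tests are even in $z$, so we may replace this factor by
$$\Lambda=\cosh(a'\zeta)\,\ell\big(x(1-g'A^{-1}g)(1+z'A^{-1}z)\big).$$
On $\mathcal E$, the resolvent identity and $A^{-1/2}=\frac2\pi\int_0^\infty(A+t^2I)^{-1}dt$ give $A^{-1}-R^2=O_*(\sigma^{-4})$ and $A^{-1/2}-R=O_*(\sigma^{-3})$. Taylor expansion then gives, on $\mathcal E$,
$$\Lambda=\ell(x)\{1+\tfrac\tau2(g'Rz)^2\}+x\ell'(x)(z'R^2z-g'R^2g)+O_*(\sigma^{-4}). \tag{A.6}$$

Let $\tilde\kappa$ be the null parameter with $\Theta$ replaced by $\Theta+b\Theta^{-3}$, where $b=2q\ell'(q)/\ell(q)$. Its density on $\mathcal E$ is $J\tilde\Lambda$, where
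$$\tilde\Lambda=1+b\operatorname{tr}(\Theta^{-3}G)+O_*(\sigma^{-6}).$$

On $\mathcal E$ we have $Y_1^{-1}=\Theta^{-1}-\Theta^{-1}G\Theta^{-1}+O_*(\sigma^{-3})$ and $R^2=(Y_1'Y_1)^{-1}+O_*(\sigma^{-4})$. Therefore
$$R^2=\Theta^{-2}+O_*(\sigma^{-3}),\qquad\operatorname{tr}R^2=s-2\operatorname{tr}(\Theta^{-3}G)+O_*(\sigma^{-4}). \tag{A.7}$$

**Step 3: conditioning on $B$.** Under $Q$, the rows $g$ and $z$ are exchangeable given $B$. So $z'R^2z-g'R^2g$ has conditional mean zero.

The density of $Y$ is proportional to $\exp(\operatorname{tr}\Theta Y_1-\frac12\operatorname{tr}B)$. Rotating the rows $y_i$ and $g$ into each other preserves both $B$ and Lebesgue measure. Differentiating in the angle gives
$$\theta_i\,\mathbb E[g_iu\mid B]=\mathbb E[\,y_i'\nabla_gu-g'\nabla_{y_i}u\mid B\,]$$
for polynomials $u$ in $Y$, with functions of $B$ treated as constants. The same holds with $z$ in place of $g$.

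Put $\Gamma=\Theta^{-1}Y_1=I+\Theta^{-1}G$. Applying the identity first to $g$ and then to $z$ gives
$$\mathbb E[(g'Rz)^2\mid B]=\mathbb E[z'R\Gamma Rz\mid B]=\mathbb E[U\mid B],\qquad U=\operatorname{tr}(R\Gamma R\Gamma')-\operatorname{tr}(\Theta^{-2}R)\,z'Rz .$$
By (A.7), the terms of order $\sigma^{-3}$ cancel:
$$U=\operatorname{tr}R^2+2\operatorname{tr}(R^2\Theta^{-1}G)+O_*(\sigma^{-4})=s+O_*(\sigma^{-4}).$$

Let $\omega=1+\tau s/2$ and $\lambda=\omega\,\ell(q-qs)$. Define $\rho=\rho_1+\rho_2+\rho_3$ by
$$\rho_1=J\{\Lambda-\omega\ell(x)\}-x\ell'(x)(z'R^2z-g'R^2g)-\tfrac\tau2\ell(x)\{(g'Rz)^2-s\},$$
$$\rho_2=\tfrac\tau2\ell(x)(U-s),\qquad\rho_3=J\{\omega\ell(c^*)-\lambda\tilde\Lambda\}.$$
Each term is $O_*(\sigma^{-4})$. For $\rho_1$ this is (A.6). For $\rho_3$ it follows from (6), (A.7) and the choice of $b$. Up to terms with mean zero given $(x,B)$,
$$J\Lambda-\lambda J\tilde\Lambda=\omega\{\ell(x)-\ell(c^*)\}J+\rho .$$

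For a test $\psi$, regard $\Delta=\psi-\phi^*$ as a function of $(x,B)$, set to zero if $x\ge\mu(B)$. On $\mathcal E$ we have $\Delta\cdot\{\ell(x)-\ell(c^*)\}\le0$. Multiply the last display by $\Delta$, take expectations and use (8) at $\tilde\kappa$:
$$\mathbb E_\kappa\psi-\mathbb E_\kappa\phi^*=\lambda\{NRP_{\tilde\kappa}(\psi)-\alpha\}-\mathcal L+\mathbb E[\Delta\rho]+O(\sigma^{-10}), \tag{A.8}$$
where $\mathcal L=\omega\,\mathbb E[\,|\Delta|\,|\ell(x)-\ell(c^*)|\,J\,]$.

**Step 4: proof of (i).** We have $\ell'\ge\ell'(0)>0$, and $Q(J<1/2)=O(\sigma^{-j})$ for every $j$. Hence
$$\mathcal L':=\mathbb E[\,|\Delta|\,|x-c^*|\,]\le C\mathcal L+O(\sigma^{-20}).$$
Let $\bar\delta(B)=\int|\Delta|f\,dx$. For every $t>0$,
$$\bar\delta\le Ct+t^{-1}\int|\Delta||x-c^*|f\,dx.$$
Optimizing over $t$ gives $\mathbb E\bar\delta^2\le C\mathcal L'$. Also $\mathbb E[\Delta^2\mathbf 1(x>2q)]\le C\mathcal L'$. Apply the Cauchy–Schwarz inequality separately on $x\le2q$ and $x>2q$. For every $F=O_*(1)$, this gives
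$$\mathbb E|\Delta F|\le C(\mathcal L^{1/2}+\sigma^{-10}). \tag{A.9}$$
For valid $\psi$, the right side of (A.8) is therefore at most
$$-\mathcal L+C\sigma^{-4}\mathcal L^{1/2}+O(\sigma^{-10})\le C'\sigma^{-8}.$$
This proves (i).

**Step 5: the remainder when $\Theta=\sigma I$.** Write $G=vI/\sqrt m+G_0$ with $\operatorname{tr}G_0=0$. Then $v\sim\mathcal N(0,1)$ is independent of $(G_0,Y_2)$. We claim that
$$\sigma^4\rho=\rho_\infty(x)+O_*(\sigma^{-1}),\qquad \rho_\infty(x)=-3q\ell'(q)v^2+\rho_0(x,G_0,Y_2). \tag{A.10}$$
Here $\rho_0$ is a fixed polynomial in $(G_0,Y_2)$, whose coefficients are linear combinations of $1$ and the functions $x^i\ell^{(j)}(x)$.

The term $\rho_1$ consists of second-order Taylor terms and of terms linear in
$$A^{-1}-R^2=\sigma^{-4}zz'+O_*(\sigma^{-5}),\qquad A^{-1/2}-R=\tfrac12\sigma^{-3}zz'+O_*(\sigma^{-4}).$$
So its leading part involves only $(x,g,z)$.

Next put $\sigma_1=\sigma+v/\sqrt m$. By homogeneity, $\sigma^2\operatorname{tr}(R\Gamma R\Gamma')$ and $\sigma_1^2\operatorname{tr}R^2$ are, on $\mathcal E$, smooth functions of $(G_0,Y_2)/\sigma_1$. Both equal $m$ at zero. By Step 3 and (A.7), neither has a linear term. Hence the leading part of $\rho_2$ is free of $v$, and up to $O_*(\sigma^{-5})$, $v$ enters $\operatorname{tr}R^2$ only through
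$$m\sigma_1^{-2}=s-2\sqrt m\,v\sigma^{-3}+3v^2\sigma^{-4}+O_*(\sigma^{-5}).$$
Inserting this and (6) in $\rho_3$ proves (A.10).

Let $\delta(B)=\int\Delta f\,dx$. If $\mathcal L=O(\sigma^{-8})$, then
$$\sigma^8\,\mathbb E[\Delta\rho]=\mathbb E[\sigma^4\delta(B)\,\rho_\infty(q)]+O(\sigma^{-1}). \tag{A.11}$$
To see this, note that $|\rho_\infty(x)-\rho_\infty(q)|\le(|x-c^*|+\sigma^{-2})O_*(1)$. The term in $|x-c^*|$ is controlled by Hölder's inequality, which gives $\mathbb E[|\Delta||x-c^*|O_*(1)]\le C\mathcal L'^{\,3/4}=O(\sigma^{-6})$. The other errors are controlled by (A.9).

**Step 6: the envelope exceeds the power of $\phi^*$ by order $\sigma^{-8}$.** For large $t$, let $u_0(A)=\exp\{-(\sqrt{\operatorname{tr}A}-t)^2\}$. Its mean depends only on $\|\Theta\|_F$, and tends to zero as $\|\Theta\|_F\to\infty$. As $t\to\infty$, the mean equals
$$3^{-1/2}\exp\{-(\|\Theta\|_F-t)^2/3\}+o(1),$$
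uniformly in $\Theta$. So it attains a maximum $M_t\to3^{-1/2}$ at some $\|\Theta\|_F=t+o(1)$. Choose $\sigma$ so that $\sqrt m(\sigma+b\sigma^{-3})$ is this maximizer, and take $\Theta=\sigma I$. Then $u=M_t-u_0$ has nonnegative mean at every null parameter, and mean zero at $\tilde\kappa$.

Fix $\eta>0$. Apply (A.3) with cutoff $L=\sigma$ and
$$w=\eta\sigma^{-4}f(q)^{-1}DT[\chi(A/\sigma)u].$$
The derivatives of $\chi(A/\sigma)u$ of positive order are $O(\sigma^{-1/2})$. Hence $\|w\|=O(\sigma^{-4})$, and $DT$ changes this function by $o(1)$ uniformly. On $\mathcal C_\sigma$, the function $\tilde c=q+h_{\sigma,w}$ therefore satisfies
$$r_{\tilde c}=\alpha-\eta\sigma^{-4}u,\qquad\tilde c=c^*+\eta\sigma^{-4}\{u/f(q)+o(1)\}.$$

Let $\psi=\mathbf 1[\hat\kappa_m>2\sigma,\ \hat\kappa_p>\tilde c(\hat K)]$. Since $\hat\kappa_m\le\mu(A)+|\xi|^2$, its NRP given $A\notin\mathcal C_\sigma$ is at most $\mathbb P(\chi^2_k>\sigma)\to0$. So its conditional NRP is at most $\alpha-\eta\sigma^{-4}u(A)$ for all $A$, with equality on $\mathcal C_{2\sigma}$. Hence $\psi$ is valid, and $NRP_{\tilde\kappa}(\psi)=\alpha+O(\sigma^{-10})$ by (9).

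For this test, $\mathcal L\le C\eta^2\sigma^{-8}$ and $\sigma^4\delta(B)\to-\eta(3^{-1/2}-e^{-v^2})$ in $L^2$. The limit has mean zero and is independent of $\rho_0$. By (A.8), (A.11) and $\mathbb E[v^2e^{-v^2}]=3^{-3/2}$,
$$\sigma^8(\mathbb E_\kappa\psi-\mathbb E_\kappa\phi^*)\ge\tfrac2{\sqrt3}q\ell'(q)\eta-C\eta^2+o(1).$$
Take $\eta$ small. Then $\sigma^8\mathcal R(\phi^*,\kappa)$ is bounded away from zero along a sequence with $\Theta=\sigma I$ and $\sigma\to\infty$.

**Step 7: proof of (ii).** Suppose that one valid test $\psi$ has $\mathcal R(\psi,\kappa)=o(\sigma^{-8})$ as $\kappa_m\to\infty$. Then the left side of (A.8) is at least $-o(\sigma^{-8})$. With (A.9), this forces
$$\mathcal L=O(\sigma^{-8}),\qquad NRP_{\tilde\kappa}(\psi)=\alpha+O(\sigma^{-8}).$$
Every null parameter with large $\kappa_m$ is of the form $\tilde\kappa$. Hence $\mathbb E[\Delta J]=O(\sigma^{-8})$. By (A.9), $\mathbb E\delta(B)=O(\sigma^{-6})$, uniformly in $\Theta$. By Step 4, $\sigma^4\delta(B)$ is bounded in $L^2$.

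Now take $\Theta=\sigma I$, and regard $\sigma^4\delta(B)$ as a function of the standard normal matrix $Y-\mathbb EY$. For a fixed matrix $H$,
$$\mathbb E\big[\delta(B)\exp\{\operatorname{tr}H'(Y-\mathbb EY)-\tfrac12\|H\|_F^2\}\big]$$
is the mean of $\delta(B)$ when $\mathbb EY$ is shifted by $H$. By orthogonal invariance, it equals $\mathbb E\delta(B)$ at a diagonal $\Theta$ with entries $\sigma+O(1)$. So it is $O(\sigma^{-6})$.

These exponentials span a dense subspace of $L^2$, so $\sigma^4\delta(B)\to0$ weakly. By (A.8) and (A.11), $\mathbb E_\kappa\psi-\mathbb E_\kappa\phi^*\le o(\sigma^{-8})$. Therefore $\mathcal R(\phi^*,\kappa)=o(\sigma^{-8})$ for $\Theta=\sigma I$, which contradicts Step 6.

**Step 8: proof of (iii).** On $\mathcal E$, (2) and (6) give
$$c_{1-\alpha}(\hat\kappa_m,d)-c^*=q\sum_{j<m}\hat\kappa_j^{-1}+O(\sigma^{-4}).$$
By Weyl's inequality for singular values, $\hat\kappa_j^{-1}=\kappa_j^{-1}+O_*(\sigma^{-3})$. Integrating $f(x)J\Lambda=f(x)\{\ell(x)+O_*(\sigma^{-2})\}$ between the two critical values proves (iii), including the case $\tau=0$. ∎

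For $m=1$, the difference between the critical values is $-q\hat\kappa_1^{-2}+O(\sigma^{-6})$. The same integration gives the statement at the end of Section 2.3.

### A.5 Proof of Theorem 3

**Step 1: the conditional law.** In model (1), let $h$ be the coefficient in the regression of $V_W$ on $\varepsilon$. Then $\tilde W$ is independent of $\varepsilon$. We condition on $\tilde W$.

Under $H_0$, the $t_j$ are the eigenvalues of the compression of $M_Z$ to the span of $(\varepsilon,\tilde W)$. Let $0<a_1<\dots<a_m<1$ be the eigenvalues of its compression to the span of $\tilde W$, with orthonormal eigenvectors $w_j$. The orthogonal complement of that span splits into three parts:

- a space of dimension $\nu-m$ on which $M_Z=I$;
- the $m$ lines through the vectors $M_Zw_j-a_jw_j$;
- a space of dimension $d$ on which $M_Z=0$.

Project $\varepsilon$ on this complement and normalize it. Its squared lengths $(\omega_0,\omega_1,\dots,\omega_m,\omega_p)$ in these subspaces are Dirichlet distributed, with parameters $(s_0,\dots,s_p)=(\frac{\nu-m}2,\frac12,\dots,\frac12,\frac d2)$. Put $a_0=0$ and $a_p=1$. The Schur complement in the characteristic polynomial is
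$$t-\omega_0-\sum_{j=1}^m\omega_j\Big\{1-a_j+\frac{a_j(1-a_j)}{t-a_j}\Big\}=t(t-1)\sum_{l=0}^p\frac{\omega_l}{t-a_l}.$$
So the $t_j$ are the zeros of the last sum. By the Dixon–Anderson formula (Forrester, 2010, Section 4.2), their density on $a_{i-1}<t_i<a_i$ is
$$\frac{\Gamma(\sum_ls_l)}{\prod_l\Gamma(s_l)}\prod_{i<j}(t_j-t_i)\prod_{i,l}|t_i-a_l|^{s_l-1}\prod_{l<l'}(a_{l'}-a_l)^{1-s_l-s_{l'}}.$$

Let $T_0$ denote expectation of a function of $(t_1,\dots,t_m)$ under the same formula with the pole $a_p$ omitted. Let $b(y)$ be the $\mathrm{Beta}(\nu/2,d/2)$ density. With $y=t_p\in(a_m,1)$, the ratio of the two densities is $b(y)u_y(a)v_y(t)$, where
$$u_y(a)=\prod_{j\le m}(1-a_j/y)^{-1/2}(1-a_j)^{(1-d)/2},\qquad v_y(t)=\prod_{j\le m}(1-t_j/y)(1-t_j)^{d/2-1}.$$

**Step 2: exact similarity for small $a$.** Let $C_\eta$ be the zonal polynomials in $m$ variables, normalized by $C_\eta(I)=1$. We use three standard facts (Faraut and Korányi, 1994, Chapter XI; Macdonald, 1995, Chapters VI–VII). Here $O$ is Haar distributed on the orthogonal group, and $\det_i$ is the $i$th leading principal minor.

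- $C_\eta(F)=\mathbb E\prod_i\det_i(OFO')^{\eta_i-\eta_{i+1}}$.
- $\mathbb E\,C_\eta(F_1OF_2O')=C_\eta(F_1)C_\eta(F_2)$.
- $C_\eta C_{\eta'}$ is a convex combination of polynomials $C_{\eta''}$ with $\eta''\supset\eta'$ and $|\eta''|=|\eta|+|\eta'|$.

Under $T_0$, the $t_j$ are the eigenvalues of $\operatorname{diag}(a)(I-ee')$, where $e$ holds the first $m$ coordinates of a uniform unit vector in $\mathbb R^\nu$. The successive ratios of the leading minors of $I-ee'$ are independent $\mathrm{Beta}(\frac{\nu-i}2,\frac12)$ variables. By the first two facts,
$$T_0C_\eta=C_\eta\prod_{i=1}^m\prod_{l=0}^{\eta_i-1}\frac{\nu-i+2l}{\nu-i+1+2l}.$$
Every factor lies in $[1/2,1]$.

By the third fact, $\|\sum_\eta g_\eta C_\eta\|=\sum_\eta|g_\eta|\varrho^{|\eta|}$ is a Banach algebra norm. By the first, it dominates the supremum on $[0,\varrho]^m$. The third fact also shows that the operator $g\mapsto T_0^{-1}(C_\eta T_0g)$ has norm at most $(2\varrho)^{|\eta|}$.

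Let $y$ range over $[b_\alpha,1]$ and a small complex disc around $b_\alpha$. The functions $u_y$ and $v_y$ are products of powers of symmetric polynomials with constant term one. Binomial series therefore give $\|v_y-1\|=O(\varrho)$, and $u_y=\sum_\eta u_\eta(y)C_\eta$ with $u_\emptyset=1$ and $|u_\eta(y)|\le C^{|\eta|}$, uniformly in $y$.

Provided $c>\varrho$, we have $\mathbb P(t_p\ge c(t_1,\dots,t_m)\mid\tilde W)=1-\alpha$ for all $a_m\le\varrho$ if
$$\sum_\eta T_0^{-1}\Big(C_\eta\,T_0\int_c^1b(y)u_\eta(y)v_y\,dy\Big)=1-\alpha .$$
Expand the integrals in powers of $g=c-b_\alpha$. Apart from $\int_c^1b(y)\,dy=1-\alpha-b(b_\alpha)g+O(\|g\|^2)$, the terms on the left have total norm and Lipschitz constant $O(\varrho)$ for small $\|g\|$. The equation thus takes the form $g=\Psi(g)$, where $\|\Psi(0)\|=O(\varrho)$ and $\Psi$ has Lipschitz constant $O(\varrho)$ on balls of radius $O(\varrho)$. For small $\varrho$, the contraction principle gives a solution $c_n$.

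Its linear part $g_1$ satisfies
$$b(b_\alpha)T_0g_1=\frac{\sum_ja_j}{2\nu}\int_{b_\alpha}^1b(y)\Big(\nu+d-2-\frac{\nu-2}y\Big)dy=b(b_\alpha)\frac{1-b_\alpha}\nu\sum_ja_j .$$
As $T_0\sum_jt_j=\frac{\nu-1}\nu\sum_ja_j$, this is the stated expansion. Reduce $\varrho$ so that $\varrho<b_\alpha\le c_n<1$ on $[0,\varrho]^m$.

**Step 3: size.** Let $r\le\varrho$. If $a_m\le\varrho$, the test rejects only when $t_p<c_n$. Its conditional NRP is then at most $\alpha$, with equality if $a_m\le r$.

Suppose that $a_m>\varrho$. For fixed weights, each zero is nondecreasing in each pole. So $t_m\ge t_m^\circ$ and $t_p\ge t_p^\circ$, where $0<t_m^\circ<t_p^\circ$ are the zeros of
$$\frac{\omega_0+\dots+\omega_{m-1}}t+\frac{\omega_m}{t-\varrho}+\frac{\omega_p}{t-1}.$$
We have $t_p^\circ>1-\omega_p\sim\mathrm{Beta}(\nu/2,d/2)$. The weights with $1-\omega_p<b_\alpha<t_p^\circ$ form a nonempty open set, so $\mathbb P(t_p^\circ<b_\alpha)<\alpha$. Choose $r$ such that
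$$\mathbb P(t_p^\circ<b_\alpha)+\mathbb P(t_m^\circ<r)\le\alpha .$$
The conditional NRP is then at most $\alpha$ for almost every $\tilde W$.

Finally, $NRP\ge\alpha\,\mathbb P(a_m\le r)$. In model (1), standardizing $\tilde W$ gives $a_m^{-1}\ge\mu(A)/V$, where $V\sim\chi^2_{\nu m}$ is its residual sum of squares. Hence
$$\mathbb P(a_m>r)\le\mathbb P(\mu(A)\le\kappa_m/4)+\mathbb P(V\ge r\kappa_m/4)\le Ce^{-\kappa_m/C},$$
by (9). ∎
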